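# The Price of Discarding: Randomized and Deterministic Influence Gates in SE(3) Pose Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A *gate* keeps or discards each measurement and fits the pose to the survivors by least squares. Feng, Kao and Yu compare gating on the residual with gating on their Geometric Observability Index (GOI), the pose shift that a measurement causes. We ask whether any gate can limit influence as well as down-weighting does.

We work to first order, with Gaussian image noise, nonsingular curvature, gates evaluated at the fitted pose, and an outlier fraction $\sqrt{\theta/n}$. The benchmark is the least worst-case mean squared error among asymptotically linear estimators. The answer depends on whether the gate may use randomness independent of the outliers.

A gate that keeps each measurement with probability $\min\{1,b/\mathrm{GOI}\}$, with the index recomputed for the gated problem, is within a factor $25/16$ of the benchmark for every scene, metric and $\theta$. No smaller constant holds for all of these, whatever the gate.

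In contrast, for $\theta\ge1$ there are scenes with leverage constant $\kappa$ on which *every* deterministic gate loses a power of $\kappa$. The loss is at least $\kappa^{2/3-o(1)}$ with uniform noise and the identity metric, $\kappa^{8/9-o(1)}$ with uniform noise and a suitable diagonal metric, and $\kappa^{38/39-o(1)}$ with feature-dependent noise and a suitable metric. The ordinary chi-square gate never loses more than $12\kappa$.

## 1 Introduction

Pose estimators commonly protect themselves by discarding measurements. The usual criterion is the size of the residual, although the harm done by a measurement also depends on its geometry. Feng, Kao and Yu [1] quantify that harm by the Geometric Observability Index $\|H^{-1}\psi\|_G$, where $\psi$ is the score of the measurement, $H$ the curvature and $G$ a metric on $\mathfrak{se}(3)$. They observe that thresholding the index removes informative inliers, while the chi-square test ignores leverage. This suggests looking for a better gate than either.

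The difficulty is that discarding changes the curvature, and with it the influence of every survivor. If a measurement is kept with probability $p$, the relevant matrix and index are

$$
M=\mathbb E[p\,\psi\psi^\top],\qquad \mathrm{GOI}_M=\|M^{-1}\psi\|_G. \tag{1}
$$

Removing the most influential measurements can make others more influential. We therefore ask: *can influence be bounded by discarding at all, and at what cost compared with the best weighting?* In the first-order setting of Section 3, we obtain the following results.

1. **A randomized gate that is always nearly optimal.** For a suitable $b$, the gate $p=\min\{1,b/\mathrm{GOI}_M\}$ has at most $25/16$ times the optimal risk (Theorem 1). The factor does not depend on leverage, conditioning, metric or contamination level.

2. **The exact price of discarding.** For suitable scenes and contamination levels, every gate loses a factor arbitrarily close to $25/16$ or more, even with uniform noise and $G=I_6$ (Theorem 2).

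3. **A lower bound for all deterministic gates.** Without randomization the worst-case loss is polynomial in the leverage constant $\kappa$ (Theorem 3). When feature-dependent noise and all metrics are allowed, it lies between $\kappa^{38/39-o(1)}$ and $12\kappa$, and the chi-square gate achieves the upper bound (Proposition 2). We do not determine the exact exponent.

**Organization.** Section 2 reviews related work and Section 3 fixes the model and the risk. Section 4 computes the risk of a gate. Sections 5 and 6 treat randomized and deterministic gates. Section 7 discusses limitations.

## 2 Related work

**Bounded influence.** The optimal weights under a bound on influence are due to Hampel and Krasker [2, 3]. Bickel [4] and Rieder [5] developed the minimax theory on shrinking contamination neighbourhoods. We use the formulation of Kohl, Ruckdeschel and Rieder [6]. Our keep probabilities are Hampel–Krasker weights, and our lower bound on the benchmark is the usual duality argument. That theory optimizes over arbitrary influence functions, without the restriction to discarding.

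**Rejection rules.** Hampel [7] studied the breakdown of rejection followed by averaging. Hard-rejection estimators in regression are analysed in [8, 9]. Dunagan and Vempala [10] show how to discard few points so that the survivors have small *self-standardized* leverage. We measure influence in a fixed metric, and prove a lower bound against all rejection rules at once.

**Randomized removal.** The closest algorithm is that of McWilliams, Krummenacher, Lucic and Buhmann [11]. They sample rows with probability inversely proportional to Cook's distance, and bound the error in a model with corrupted covariates. They make no comparison with the optimal estimator. Randomized removal is also standard in high-dimensional filtering [12], and randomized hypotheses can beat deterministic ones in learning with adversarial noise [13]. The idea of discarding at random is thus not new. To our knowledge, the scene-by-scene guarantee, its sharp constant and the deterministic lower bound are.

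## 3 Preliminaries

**Measurement model.** We follow [1], with the world frame placed at the true camera pose $g^*$. A landmark is $X=(x,1)/w$, with image position $x\in\mathbb R^2$ and inverse depth $w>0$. It is observed with Gaussian image noise of known covariance $\Sigma$. A *feature* is a pair $F=(X,\Sigma)$, and a *scene* is a probability law of features. The noise is *uniform* if $\Sigma=I_2$ for all features, and *feature-dependent* otherwise.

**Score and curvature.** We whiten the residual $r$ and its Jacobian $J$, so that at $g^*$ we have $r\sim N(0,I_2)$ independently of $F$. The score is $\psi=J^\top r$ and the curvature is $H=\mathbb E[\psi\psi^\top]=\mathbb E[J^\top J]$. For $\Sigma=I_2$ and a twist $\xi=(\rho,\omega)$, with translation $\rho$ and rotation $\omega$,

$$
\begin{aligned}
J\xi&=w\big((\rho_1,\rho_2)-\rho_3x\big)+(\omega_2,-\omega_1)+(x_1\omega_2-x_2\omega_1)x+\omega_3(-x_2,x_1),\\
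\psi&=\big(wf,\ (x,1)\times f\big),\qquad f:=(r,-x\cdot r)\in\mathbb R^3.
\end{aligned}\tag{2}
$$

**Assumption 1 (Regularity).** The scene has compact support in $\{w>0,\ \Sigma\succ0\}$, and $H\succ0$.

This is assumed throughout. As in condition (A4) of [1], $\kappa\ge1$ is a *leverage constant* if $J^\top J\preceq\kappa H$ almost surely.

**Risk.** An *influence function* is a square-integrable $\varphi(F,r)\in\mathbb R^6$ with $\mathbb E\varphi=0$ and $\mathbb E[\varphi\psi^\top]=I_6$. We drop the overall minus sign. Fix $\theta>0$. Contamination replaces the law $P$ of a measurement by $(1+\sqrt{\theta/n}\,q)\,dP$, where $q\ge-1$ is bounded and has mean zero. This corresponds to an outlier fraction $\sqrt{\theta/n}$.

Consider an asymptotically linear estimator with influence function $\varphi$. The second moment of the limit law of $\sqrt n$ times its error, maximized over $q$, is [6, (15)–(17)]

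$$
\mathcal R_\theta(\varphi)=\mathbb E\|\varphi\|_G^2+\theta\,\operatorname{ess\,sup}\|\varphi\|_G^2. \tag{3}
$$

The benchmark is $\mathcal R^*_\theta=\inf_\varphi\mathcal R_\theta(\varphi)$. It covers in particular all regular M-estimators, with any weights.

**Normalizations.** Replacing $\psi$ by $G^{-1/2}\psi$ and $\xi$ by $G^{1/2}\xi$ reduces any metric to $I_6$. We write $|\cdot|$ for the Euclidean norm. By (2), multiplying all depths by $\sqrt{\alpha/\alpha'}$ turns the metric $\operatorname{diag}(\alpha I_3,\alpha'I_3)$ into a multiple of $I_6$. Neither operation changes leverage constants or ratios of risks.

## 4 Gates and the gated curvature

Give each measurement a coin $U$, uniform on $[0,1]$, drawn once and independently of the data and the contamination.

**Definition 1 (Gate).** A *gate* is a measurable function $p(F,r)\in[0,1]$, even in $r$, whose *gated curvature* $M=\mathbb E[p\psi\psi^\top]$ is nonsingular. A measurement survives if $U\le p$. The gate is *deterministic* if $p\in\{0,1\}$. Its *sensitivity* and *risk* are

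$$
\gamma(p)=\operatorname{ess\,sup}\ p\,\|M^{-1}\psi\|_G,\qquad
\mathcal R_\theta(p)=\operatorname{tr}(GM^{-1})+\theta\,\gamma(p)^2. \tag{4}
$$

A gate may depend on the scene, the metric and $\theta$. Thresholds on the residual, the score or GOI are all deterministic gates. For a deterministic gate, $\gamma$ is the largest $\mathrm{GOI}_M$ among the survivors.

The gated estimator is a pose that solves the least-squares equations of the measurements surviving at that pose. Let $\Psi_\xi=\mathbf 1\{U\le p\}J^\top r$, with all quantities evaluated at $\exp(\xi)g^*$, and let $\bar\Psi_\xi$ be its sample mean. The next proposition justifies (4).

**Proposition 1 (Risk of the gated estimator).** *Let $p$ be semialgebraic and continuous at almost every $(F,r)$. There are $\hat\xi_n=o_P(1)$ with $\bar\Psi_{\hat\xi_n}=o_P(n^{-1/2})$, and every such sequence satisfies*

$$
\hat\xi_n=-M^{-1}\bar\Psi_0+o_P(n^{-1/2}).
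$$

*Its worst-case limiting mean squared error, in the sense of (3), is $\mathcal R_\theta(p)$.*

*Proof.* At $\exp(\xi)g^*$ the residual is $r+d$, with $d=J\xi+O(|\xi|^2)$. Let $p_\xi$ and $J_\xi$ denote the gate and the Jacobian at that pose. A Gaussian change of variables gives

$$
\mathbb E\Psi_\xi=\mathbb E\big[p_\xi(F,r)\,J_\xi^\top r\;e^{r\cdot d-|d|^2/2}\big]=M\xi+o(|\xi|).
$$

Here the constant term of the exponential contributes zero by evenness, and the linear term converges by dominated convergence.

The functions $\Psi_\xi$, indexed by poses near $g^*$, form a semialgebraic and hence VC family. They have a square-integrable envelope and are $L^2$-continuous at $\xi=0$. By asymptotic equicontinuity [14, Ch. 19],

$$
\bar\Psi_{\xi_n}=\bar\Psi_0+M\xi_n+o_P\big(n^{-1/2}+|\xi_n|\big)\quad\text{whenever }\xi_n=o_P(1).
$$

Taking $\xi_n=-M^{-1}\bar\Psi_0$ proves existence, and the same identity gives the expansion.

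The limiting covariance is $M^{-1}MM^{-1}=M^{-1}$. Since $q$ does not depend on the coin, Le Cam's third lemma shifts the limit law by $-\sqrt\theta\,\mathbb E[q\,pM^{-1}\psi]$. The function $pM^{-1}\psi$ has mean zero, so the supremum of the norm of this shift is $\sqrt\theta\,\gamma(p)$, as in [6, (17)]. ∎

The two gates for which we prove upper bounds satisfy these hypotheses. Our lower bounds on (4) hold for all measurable gates.

**Proposition 2 (Chi-square gate).** *If $\kappa$ is a leverage constant, the gate $p=\mathbf 1\{|r|\le2\}$ satisfies $\mathcal R_\theta(p)\le12\kappa\,\mathcal R_\theta^*$ for every $G$ and $\theta$.*

*Proof.* Take $G=I_6$. Here $M=c_0H$, with $c_0=\mathbb E[r_1^2;\,|r|\le2]=1-3e^{-2}>0.59$. On the survivors,

$$
|H^{-1}J^\top r|^2\le\kappa|r|^2/\lambda_{\min}(H)\le4\kappa\operatorname{tr}H^{-1}.
$$

Hence $\mathcal R_\theta(p)\le(2+12\kappa\theta)\operatorname{tr}H^{-1}$. The Cramér–Rao inequality gives $\mathbb E|\varphi|^2\ge\operatorname{tr}H^{-1}$ for every influence function, so $\mathcal R_\theta^*\ge(1+\theta)\operatorname{tr}H^{-1}$. ∎

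## 5 Randomized gates

### 5.1 The randomized GOI gate

The following lemma is classical ([5, Thm. 5.5.7], applied with $\theta/2$). We include a short proof.

**Lemma 1 (Tuning).** *There are $M\succ0$ and $b>0$ such that*

$$
p=\min\Big\{1,\frac b{\mathrm{GOI}_M}\Big\},\qquad M=\mathbb E[p\,\psi\psi^\top],\qquad \mathbb E(\mathrm{GOI}_M-b)_+=\frac{\theta b}2. \tag{5}
$$

*Proof.* Take $G=I_6$. For a $6\times6$ matrix $A$, set $s=|A\psi|$ and

$$
\Phi(A)=\max_{b\ge0}\Big\{\mathbb E\big[s^2-(s-b)_+^2\big]-\tfrac12\theta b^2\Big\}.
$$

The derivative in $b$ of the expression in braces is $2\mathbb E(s-b)_+-\theta b$, which is strictly decreasing. For $A\ne0$ it is positive at $b=0$, because $H\succ0$. So the maximizer is unique and positive, and it satisfies $\mathbb E(s-b)_+=\theta b/2$.

The function $\Phi$ is continuous, homogeneous of degree two and positive away from zero. Thus $\Phi(A)-2\operatorname{tr}A$ attains a negative minimum at some $A\ne0$. By Danskin's envelope theorem, its gradient there is

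$$
2A\,\mathbb E[\min\{1,b/s\}\,\psi\psi^\top]-2I_6=0.
$$

Take $M=A^{-1}$. ∎

**Theorem 1 (Near-optimality).** *For every scene satisfying Assumption 1, every metric and every $\theta>0$, the gate (5) satisfies*

$$
\mathcal R_\theta(p)\le\frac{25}{16}\,\mathcal R^*_\theta .
$$

*It discards an inlier with probability at most $\theta/2$.*

*Proof.* Take $G=I_6$ and put

$$
A=M^{-1},\quad s=|A\psi|,\quad T=\operatorname{tr}A,\quad V=\mathbb E\min\{s,b\}^2,\quad D=\mathbb E(s-b)_+=\theta b/2 .
$$

Then

$$
T=\operatorname{tr}(AMA)=\mathbb E[s\min\{s,b\}]=V+bD.
$$

Let $y=bD/T$, so that $V=(1-y)T$ and $\theta b^2=2yT$. Since $ps\le b$,

$$
\mathcal R_\theta(p)\le T+\theta b^2=(1+2y)T.
$$

Now let $\varphi$ be any bounded influence function. From $\mathbb E[\varphi\psi^\top]=I_6$ and $s=\min\{s,b\}+(s-b)_+$, two applications of Cauchy–Schwarz give

$$
T=\mathbb E[\varphi\cdot A\psi]\le(\mathbb E|\varphi|^2)^{1/2}V^{1/2}+D\operatorname{ess\,sup}|\varphi|
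\le\mathcal R_\theta(\varphi)^{1/2}\,(V+D^2/\theta)^{1/2}.
$$

As $V+D^2/\theta=(1-y/2)T$, we get $\mathcal R_\theta^*\ge T/(1-y/2)$. Therefore

$$
\frac{\mathcal R_\theta(p)}{\mathcal R^*_\theta}\le(1+2y)\Big(1-\frac y2\Big)=\frac{25}{16}-\Big(y-\frac34\Big)^2.
$$

Finally, $\mathbb E(1-p)=\mathbb E(1-b/s)_+\le D/b=\theta/2$. ∎

**Remark 1 (Tuning and form).** The keep probabilities in (5) are the optimal weights for $\theta/2$, not for $\theta$. The survival rule reads $U\cdot\mathrm{GOI}_M\le b$. It is a threshold on the index, multiplied by one random number per measurement.

**Remark 2 (Very large residuals).** The gate (5) lets an enormous residual through with small positive probability. One can replace $p$ by $p\,\mathbf 1\{|r|\le L\}$. The new gated curvature $M_L$ tends to $M$ as $L\to\infty$, and the new sensitivity is at most $b\,\|M_L^{-1}M\|_{\mathrm{op}}$ when $G=I_6$. So the cap costs arbitrarily little.

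### 5.2 Sharpness of the constant

**Theorem 2 (Exact price of discarding).** *For every $\delta>0$ there are a scene with uniform noise and a $\theta>0$ such that, for $G=I_6$, every gate satisfies*

$$
\mathcal R_\theta(p)\ge\Big(\frac{25}{16}-\delta\Big)\mathcal R^*_\theta .
$$

*Proof.* By rescaling depths, we may use $G=\operatorname{diag}(I_3,\alpha I_3)$ with a fixed small $\alpha>0$.

*The scene.* Let $\mathcal X(s)$ be the uniform law on the four image points $(\pm s,0)$, $(0,\pm s)$. The *far layer* has $x\sim\mathcal X(1/\sqrt2)$ and, independently,

$$
w=\sqrt{26/25}\,\big(1\pm\sqrt{12/13}\big)
$$

with equiprobable signs. Thus $\mathbb Ew^2=2$ and $(\mathbb Ew)^2=26/25$. Let $H_0$ be the curvature of this layer.

By (2) and symmetry, $H_0$ couples only $\rho_1$ with $\omega_2$ and $\rho_2$ with $\omega_1$. Each of these two blocks has diagonal $(2,13/8)$ and off-diagonal entry $\pm\frac54\mathbb Ew$. The diagonal entries for $\rho_3$ and $\omega_3$ are $1$ and $1/2$. The Schur complement of the rotational block is therefore $I_3$. Consequently $(H_0^{-1})_{\rho\rho}=I_3$, and there is a $6\times3$ matrix $Z_0$ with top block $I_3$ such that $Z_0^\top H_0Z_0=I_3$.

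The *near layer* has $x\sim\mathcal X(s)$ and $w=\ell^2$, where $\ell\to\infty$. In this layer $\mathbb E[ff^\top/|f|]$ is diagonal, and its first two entries are equal. The third entry is smaller than the first at $s=0$ and larger for large $s$. Fix $s$ so that

$$
\mathbb E[ff^\top/|f|]=mI_3,\qquad\text{hence}\qquad\mathbb E|f|=3m .
$$

Give the near layer probability $\ell^{-3}$ and the far layer the rest. Set $\theta=2m^2/\ell^2$.

*The benchmark.* Define the odd function

$$
\varphi_0=\begin{cases}\operatorname{diag}(\tfrac25I_3,I_3)\,H_0^{-1}\psi\,\mathbf 1\{|r|\le\sqrt\ell\}&\text{on the far layer},\\[2pt]
\big(\tfrac{3\ell}{5m}\,f/|f|,\ 0\big)&\text{on the near layer}.\end{cases}
$$

Then

$$
\mathbb E[\varphi_0\psi^\top]\to\operatorname{diag}(\tfrac25I_3,I_3)+\operatorname{diag}(\tfrac35I_3,0)=I_6.
$$

So $(\mathbb E[\varphi_0\psi^\top])^{-1}\varphi_0$ is an influence function for large $\ell$. Its variance term tends to $\frac{12}{25}+\alpha\operatorname{tr}(H_0^{-1})_{\omega\omega}$, since the near layer contributes only $O(1/\ell)$. Its sensitivity term tends to $\frac{18}{25}$. Hence

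$$
\limsup_{\ell\to\infty}\mathcal R^*_\theta\le\tfrac65+\alpha\operatorname{tr}(H_0^{-1})_{\omega\omega}. \tag{6}
$$

*The gates.* Take any sequence of gates with bounded risk as $\ell\to\infty$. Write $M=M_0+M_1$ for the far and near contributions, so that $M_0\preceq H_0$. Put $A=M^{-1}$ and $y=m\gamma/\ell$, so that $\theta\gamma^2=2y^2$. Along a subsequence, $A$, $M_0$ and $y$ converge.

Let $Y$ consist of the three translational rows of $A$. Then $p|Y\psi|\le\gamma$ almost surely. By (2), the rotational columns of $YM_1$ are $O(\gamma\ell^{-3})$ and tend to zero. Its translational block has trace at most $\gamma\ell^{-1}\mathbb E|f|=3y$. Since $YM=(I_3,0)$, the limits satisfy

$$
YM_0=(Q,0),\qquad\operatorname{tr}Q\ge3-3y.
$$

The limit $A$ is positive semidefinite, so $Y=A_{\rho\rho}Z^\top$ for some $6\times3$ matrix $Z$ with top block $I_3$. Put $\Delta=Z_0-Z$. Then $YM_0Z=Q$ and $YM_0\Delta=0$. Using $Z_0^\top M_0Z_0\preceq I_3$,

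$$
\operatorname{tr}A_{\rho\rho}\ge\operatorname{tr}(A_{\rho\rho}Z_0^\top M_0Z_0)=\operatorname{tr}Q+\operatorname{tr}(A_{\rho\rho}\Delta^\top M_0\Delta)\ge3-3y.
$$

The limiting risk is thus at least $3-3y+2y^2\ge15/8$. This shows that $\liminf_\ell\inf_p\mathcal R_\theta(p)\ge15/8$. Compare with (6), note that $(15/8)/(6/5)=25/16$, and take $\alpha$ small and then $\ell$ large. ∎

## 6 Deterministic gates

**Theorem 3 (Polynomial loss).** *Fix one of the following settings and an exponent $\tau<\tau_0$.*

| Setting | Noise | Metric | $\tau_0$ |
|---|---|---|---|
| (a) | uniform | $I_6$ | $2/3$ |
| (b) | uniform | diagonal | $8/9$ |
| (c) | feature-dependent | positive definite | $38/39$ |

*For every sufficiently large $\kappa$ there are a scene with leverage constant $\kappa$ and a metric, both of the stated kind, such that*

$$
\mathcal R_\theta(p)\ge\kappa^\tau\,\mathcal R^*_\theta
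$$

*for every $\theta\ge1$ and every deterministic gate $p$.*

The scenes mix a common background with a rare foreground, which is essentially the only source of information about one direction. Foreground measurements also have large influence in a second direction, so the gate must confine them to a thin set. This weakens the foreground, which forces a thinner confinement in a third direction, and so on. In the end too little foreground survives to determine the first direction.

### 6.1 Thin sets of scores

The *foreground* has $(x,w)$ uniform on $[-1,1]^2\times[1,2]$ and $\Sigma=I_2$. We write $\zeta$ for its score.

**Lemma 2 (Thin sets).** *For each $\beta\in[\frac12,1)$ there is $C_\beta$ such that every $d\times6$ matrix $L$ of rank $d\in\{1,2\}$ satisfies*

$$
\mathbb E\big[|\zeta|\,\mathbf 1\{|L\zeta|\le1\}\big]\le C_\beta\det(LL^\top)^{-\beta/2}.
$$

*The same holds, with another constant, in any fixed linear coordinates.*

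*Proof.* *Domination.* Write $\zeta=(u,u')$. By (2), $u'=X\times u$ and $X\cdot u=0$. In particular $u\cdot u'=0$, the Plücker relation of line geometry. Hence

$$
(u+u',\,u-u')=|\zeta|\,(s_+,s_-),\qquad(s_+,s_-)\in S^2\times S^2.
$$

The pair $(s_+,s_-)$ is a smooth function of $(x,w,r/|r|)$, which is uniform on a compact four-dimensional domain. This map has a smooth left inverse, given by $X=u\times u'/|u|^2$ and $r/|r|=(u_1,u_2)/|(u_1,u_2)|$. So $(s_+,s_-)$ has bounded density.

Conditionally on $(s_+,s_-)$, we have $|\zeta|=c'|r|$ for a number $c'$ in a fixed interval $[c_1,c_2]\subset(0,\infty)$. The conditional density of $|\zeta|$ at $\varrho$ is therefore at most $C\varrho\,e^{-\varrho^2/(2c_2^2)}$.

Let $\Lambda$ be the law of $(\varrho s_+,\varrho s_-)$ when $s_\pm$ are uniform, $\varrho$ has density $\sqrt{2/\pi}\,\varrho^2e^{-\varrho^2/2}$, and all three are independent. We have shown that, after a fixed linear change of coordinates, the law of $\zeta$ weighted by $|\zeta|$ is at most $C\Lambda$.

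*Fourier decay.* At a frequency $k\in\mathbb R^3\times\mathbb R^3$ whose two halves have norms $k_1,k_2$,

$$
\hat\Lambda(k)=\sqrt{\frac2\pi}\int_0^\infty\frac{\sin(\varrho k_1)\sin(\varrho k_2)}{k_1k_2}\,e^{-\varrho^2/2}\,d\varrho
=e^{-(k_1-k_2)^2/2}\,\frac{1-e^{-2k_1k_2}}{2k_1k_2}.
$$

For $t>0$, both $e^{-t}$ and $(1-e^{-2t})/(2t)$ are at most $1/(1+t)$. Hence

$$
0\le\hat\Lambda(k)\le(1+|k|^2/2)^{-1}.
$$

The restriction of $\hat\Lambda$ to any subspace of dimension $d\le2$ is thus uniformly bounded in $L^{1/\beta}$. By the Hausdorff–Young inequality, the corresponding marginal of $\Lambda$ has a density uniformly bounded in $L^{1/(1-\beta)}$. By Hölder's inequality, that marginal gives a set of volume $V$ probability at most $C_\beta V^\beta$.

The set $\{|L\zeta|\le1\}$ is a cylinder over a $d$-dimensional ellipsoid of volume at most $\pi\det(LL^\top)^{-1/2}$. A fixed change of coordinates alters this determinant, and $|\zeta|$, by bounded factors. ∎

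In particular $\zeta$ lies in no fixed hyperplane. So the foreground curvature is nonsingular, and $\mathbb E|v\cdot\zeta|\ge c|v|$ for all $v$.

### 6.2 The cascade

Let $2\le k\le6$, and fix integers

$$
1=e_1\le\dots\le e_k=N+1,\qquad e_j\le1+e_{j-1}+e_{j-2}\quad(2\le j\le k),\qquad e_0:=0. \tag{7}
$$

For small $t>0$ put

$$
\nu=t^{2N+1},\qquad h_j=t^{N+e_j}\quad(j\le k),
$$

so that $h_k=\nu$. For $j>k$ let $h_j>0$ be arbitrary. We work in fixed linear coordinates for twists and the dual coordinates for scores. Constants $c,C$ do not depend on $t$.

**Lemma 3 (Cascade).** *Mix the foreground, with probability $\nu$, and a background whose Jacobians are bounded uniformly in $t$. Suppose that*

- **(B1)** *$\mathbb E_{\mathrm{bg}}\psi_j^2\le Ch_j^2$ for $j<k$, and $\mathbb E_{\mathrm{bg}}\psi_k^2\le C\nu^4$;*
- **(B2)** *$\max_jh_j|v_j|\le C\big(\mathbb E_{\mathrm{bg}}|v\cdot\psi|+\nu|v|\big)$ for all $v\in\mathbb R^6$.*

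*Let $G=\operatorname{diag}(h_j^2)$. Then $C/\nu$ is a leverage constant and $\mathcal R^*_\theta\le C(1+\theta)$. For each $\delta>0$ and all sufficiently small $t$, every deterministic gate has $\gamma(p)>t^{-N+\delta}$.*

*Proof.* All Jacobians are uniformly bounded and $H\succeq c\nu I_6$, which gives the leverage constant. Put $B=\operatorname{diag}(h_j)$ and $\tilde\psi=B^{-1}\psi$. In these coordinates the metric is the identity.

*The benchmark.* By (B2) and $\mathbb E|v\cdot\zeta|\ge c|v|$, we have $|v_j|\le C\,\mathbb E|v\cdot\tilde\psi|$ for all $v$ and $j$. By Hahn–Banach, the functional $v\cdot\tilde\psi\mapsto v_j$ extends to $L^1$ with norm at most $C$. It is represented by a function $\varphi_j$ with $|\varphi_j|\le C$, and we may replace $\varphi_j$ by its odd part in $r$. The vector $(\varphi_j)_j$ is then an influence function, so $\mathcal R_\theta^*\le C(1+\theta)$.

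*Starved coordinates.* Suppose that a deterministic gate with acceptance set $K$ has sensitivity at most $\Gamma=t^{-N+\delta}$. Put

$$
A=\big(\mathbb E[\tilde\psi\tilde\psi^\top\mathbf 1_K]\big)^{-1},\qquad\mu=\mathbb E_{\mathrm{fg}}[\,|\zeta|\,\mathbf 1_K].
$$

Then $|A\tilde\psi|\le\Gamma$ almost surely on $K$. Call a coordinate $j\le k$ *starved* if $\Gamma\nu\mu\le h_j/2$, that is, if

$$
\mu\le\tfrac12\,t^{\,e_j-1-\delta}.
$$

Let $v$ be a unit vector supported on starved coordinates. We have

$$
1=\mathbb E\big[(v\cdot A\tilde\psi)(v\cdot\tilde\psi)\mathbf 1_K\big].
$$

The foreground contributes at most $\Gamma\nu\mu/\min_{j:\,v_j\ne0}h_j\le1/2$. Apply Cauchy–Schwarz to the background contribution, using $\mathbb E[(v\cdot A\tilde\psi)^2\mathbf 1_K]=v^\top Av$. This gives

$$
(v^\top Av)\;\mathbb E_{\mathrm{bg}}(v\cdot\tilde\psi)^2\ge\tfrac14. \tag{8}
$$

*Induction.* Coordinate $1$ is starved for small $t$, since $\mu\le\mathbb E|\zeta|$. Let $2\le j\le k$, and suppose that coordinates $1,\dots,j-1$ are starved. Put $S=\{j-2,j-1\}\setminus\{0\}$. By (8) and (B1), the principal submatrix $A_{SS}$ has smallest eigenvalue at least $c$.

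Let $L$ consist of the rows of $\Gamma^{-1}AB^{-1}$ indexed by $S$. Almost every accepted foreground score satisfies $|L\zeta|\le1$. By the Cauchy–Binet formula and (7),

$$
\det(LL^\top)^{1/2}\ge\frac{\det A_{SS}}{\prod_{i\in S}\Gamma h_i}\ge c\prod_{i\in S}t^{-e_i}\ge c\,t^{-(e_j-1)}.
$$

Fix $\beta\in[\frac12,1)$ with $(1-\beta)N\le\delta/2$. Lemma 2 gives

$$
\mu\le C\,t^{\beta(e_j-1)}\le C\,t^{\delta/2}\,t^{\,e_j-1-\delta}.
$$

So $j$ is starved once $t$ is small. The required smallness does not depend on the gate.

*Contradiction.* Coordinate $k$ is therefore starved. By (B1), $\mathbb E_{\mathrm{bg}}\tilde\psi_k^2\le C\nu^2$, so (8) gives $A_{kk}\ge c\nu^{-2}$. On the other hand,

$$
A_{kk}\le\operatorname{tr}A=\mathbb E\big[|A\tilde\psi|^2\mathbf 1_K\big]\le\Gamma^2\le\nu^{-1}.
$$

These bounds are incompatible for small $t$. ∎

### 6.3 Three camera scenes

*Proof of Theorem 3.* Under the hypotheses of Lemma 3, for $\theta\ge1$ every deterministic gate satisfies

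$$
\mathcal R_\theta(p)/\mathcal R_\theta^*\ge c\,t^{-2N+2\delta},
$$

and $\kappa=Ct^{-(2N+1)}$ is a leverage constant. Since $\delta$ is arbitrary and $t$ varies continuously, this proves the theorem with $\tau_0=2N/(2N+1)$. It remains to construct backgrounds with $N=1$, $4$ and $19$. Each is uniform on two or three features, and we use $\mathbb E_r|v\cdot J^\top r|=\sqrt{2/\pi}\,|Jv|$.

*Setting (a).* Take $(e_j)=(1,2)$, so that $N=1$ and $\nu=t^3$. Coordinate $1$ is the roll $\omega_3$, with $h_1=t^2$, and coordinate $2$ is the forward translation $\rho_3$. Give $\omega_1,\omega_2$ the weight $h=t^2$, and $\rho_1,\rho_2$ the weight $h=\nu$.

The background consists of two distant landmarks, $(x,w)=(0,\nu^2)$ and $((h_1,0),\nu^2)$, with uniform noise. By (2), their values of $J\xi$ are

$$
(\omega_2,-\omega_1)+O(\nu^2|\xi|),\qquad\big((1+h_1^2)\omega_2,\ h_1\omega_3-\omega_1\big)+O(\nu^2|\xi|). \tag{9}
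$$

These control $|\omega_1|$, $|\omega_2|$ and $h_1|\omega_3|$ up to $O(\nu^2|\xi|)$, which gives (B2). The roll scores are at most $h_1|r|$ and the forward scores at most $\nu^2|r|$, which gives (B1). The metric $\operatorname{diag}(t^6I_3,t^4I_3)$ becomes a multiple of $I_6$ after rescaling depths.

*Setting (b).* Take $(e_j)=(1,2,2,5)$, so that $N=4$ and $\nu=t^9$. The first four coordinates are $\omega_3,\rho_1,\rho_2,\rho_3$, with weights $t^5,t^6,t^6,t^9$. Give $\omega_1,\omega_2$ the weight $1$.

Use the two landmarks of (9), now with $h_1=t^5$, and add $(x,w)=(0,t^6)$. For the third landmark,

$$
J\xi=t^6(\rho_1,\rho_2)+(\omega_2,-\omega_1).
$$

This also controls $t^6|\rho_1|$ and $t^6|\rho_2|$, so (B2) holds. The lateral scores of all three landmarks are at most $t^6|r|$, and the third has zero roll and forward scores. So (B1) holds.

*Setting (c).* Take $(e_j)=(1,2,4,7,12,20)$, so that $N=19$. Consider the landmarks $(x,w)=(0,1)$, $(0,2)$ and $((1,0),1)$.

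Their stacked unit-noise Jacobian $J_*$ is invertible. Indeed, by (2), $J_*\xi=0$ forces $\rho_1=\rho_2=\omega_1=\omega_2=0$ through the first two landmarks, and then $\rho_3=\omega_3=0$ through the third.

Use $J_*\xi$ as coordinates, so that the $j$th row of $J_*$ becomes the $j$th coordinate vector. Give the image coordinate belonging to that row independent noise of standard deviation $1/s_j$, where $s_j=h_j$ for $j\le5$ and $s_6=\nu^2$. Then

$$
\mathbb E_{\mathrm{bg}}\psi_j^2=s_j^2/3,\qquad\mathbb E_{\mathrm{bg}}|v\cdot\psi|\ge c\max_js_j|v_j|.
$$

As $h_6=\nu$, both (B1) and (B2) hold. ∎

**Remark 3 (Where the coin enters).** Lemma 3 uses determinism once, to conclude that every survivor satisfies $|A\tilde\psi|\le\Gamma$. A randomized gate needs only $p|A\tilde\psi|\le\Gamma$, so it can thin the foreground without confining it. A pseudo-random rule that is a fixed function of the measurement does not help, since the contamination can concentrate on its acceptance set.

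## 7 Discussion and limitations

The results separate two uses of the index of [1]. A threshold on GOI, like every other deterministic gate, can be polynomially worse than weighting. Used as a keep probability, the same index is always within $25/16$ of the optimum.

Four limitations apply.

- **The risk is first-order.** For a fixed scene, $n\to\infty$ and the outlier fraction is of order $n^{-1/2}$. We prove no finite-sample or breakdown bound, and the benchmark ranges over asymptotically linear estimators.

- **The gate is evaluated at the fitted pose, with its tuning known.** The constants $M$ and $b$ depend only on the law of the Jacobians, on $G$ and on $\theta$. We do not analyse their estimation. Nor do we treat finitely many trimming rounds from a weighted initial fit, where the output inherits influence from that fit.

- **The lower bounds are worst-case.** They use scenes with very large depth ratios or noise ratios, and in settings (b) and (c) a metric adapted to the scene. They do not say that deterministic gates fail on typical data. Theorem 2 uses a small value of $\theta$.

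- **The deterministic exponent is open.** Theorem 3 and Proposition 2 place it in $[2/3,1]$, $[8/9,1]$ and $[38/39,1]$ in the three settings.

## 8 Conclusion

In the first-order contamination model, the worst-case cost of discarding instead of weighting is exactly $25/16$ when the gate may randomize, and a randomized GOI gate achieves it. Without randomization the cost is polynomial in the leverage constant. With feature-dependent noise and arbitrary metrics, no deterministic gate improves on the chi-square gate's guarantee of $12\kappa$ by more than a factor $\kappa^{1/39+o(1)}$.
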